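# STATE-DEPENDENT BOUNDS FROM SUCCESSIVE APPROXIMATIONS IN MULTICHAIN MARKOVIAN DECISION PROBLEMS

Claude

*Autonomous unpublished manuscript*

ABSTRACT. We study finite Markovian decision models under the average return criterion, with arbitrary chain structure and periodicity. Hordijk and Tijms obtained monotonic bounds on the maximal average return, together with a stationary policy that earns at least the lower bound. Their bounds are the same in all states and need not meet. We give monotonic bounds that are never worse, retain the guarantee for the policy, and converge to the maximal average return in every state. After one decomposition of the transition graph into end components, each iteration takes a number of arithmetic operations linear in the size of the model. The bounds are within $\varepsilon$ of each other after $O(H/\varepsilon+(\Lambda+1)\log(2D/\varepsilon))$ iterations. Here $D$ is the range of the rewards and $H$ is the largest span of the bias within an end component. The number $\Lambda$ is at most the longest expected transient time, and is also bounded in terms of the distinct values of the maximal average return alone. Neither $H$ nor $\Lambda$ has to be known. A second method, with a weaker estimate that requires upper bounds on two parameters, uses no decomposition and covers stochastic games of perfect information.

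---

Consider a system with states $1,\ldots,N$ and a finite set $A(i)$ of actions in state $i$. Action $a$ earns $r(i,a)$ and moves the system to state $j$ with probability $p_{ij}(a)$. A stationary policy $f$ selects one action $f(i)$ in each state. We write $g(i,f)$ for its long-run average return from state $i$, and $g(i)$ for the maximal average return.

Starting from any $V_0$, the method of successive approximations computes

$$V_{n+1}(i)=\max_{a\in A(i)}\Big\{r(i,a)+\sum_j p_{ij}(a)V_n(j)\Big\}. \tag{1}$$

Let $u_n^*$ and $u_n^{**}$ be the least and the greatest entry of $V_{n+1}-V_n$. Extending work of ODONI [16], HORDIJK and TIJMS [10, theorem 5] proved for every finite model that $u_n^*$ is nondecreasing, that $u_n^{**}$ is nonincreasing, and that

$$u_n^*\le g(i,f)\le g(i)\le u_n^{**} \tag{2}$$

whenever $f$ attains the maxima in (1). The difference $u_n^{**}-u_n^*$ is at least $\max g-\min g$, and periodicity can keep it away from zero even when $g$ is constant.

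Later work has followed two lines. The first seeks computable bounds. For constant $g$, ALLAMIGEON, GAUBERT, KATZ and SKOMRA [1] obtain $\varepsilon$-accurate certificates in $O(1/\varepsilon)$ iterations. For general $g$, ASHOK et al. [3] solve each end component separately and combine the results by solving a reachability problem. KŘETÍNSKÝ, MEGGENDORFER and WEININGER [13] obtain convergent state-dependent bounds for games as well. Thus the existence of such bounds is known, and our concern is their cost. The standard method for the reachability problem is the interval iteration of HADDAD and MONMEGE [8]. Its speed depends on absorption times, and it can take exponentially many iterations. CHATTERJEE et al. [6] reduce this to a subexponential number for Markov chains, with a bound that still depends on the smallest transition probability.

The second line gives a priori rates. LEE and RYU [14] prove a rate $O(1/n)$ for multichain models. ZUREK and CHEN [20, theorem 3.4] find, from $V_0=0$, a policy with loss $O((T_{\rm drop}+1)\|h\|_\infty/n)$ in $2n$ iterations. Here $h$ is a suitable solution of the optimality equations on the whole state space, and $T_{\rm drop}$ is the largest expected number of decisions that lower the expected value of $g$. They remove the factor $T_{\rm drop}+1$ once $n$ exceeds a further model-dependent threshold. WANG and ATIA [19] adapt the method to robust models. These estimates contain unknown quantities, and so do not say when to stop.

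Our main result, theorem 5, gives computable bounds together with a rate. The coefficient of $1/\varepsilon$ involves only the variation of $h$ inside the end components. Passage between components contributes an additive term $(\Lambda+1)\log(2D/\varepsilon)$, and $\Lambda$ can be bounded however slow that passage is. For instance, $\Lambda\le1$ if $g$ takes two values, and $\Lambda\le(K-1)^2$ if it takes $K$ equally spaced values. In one family of examples our method needs $O(\log(1/\varepsilon))$ iterations, while interval iteration needs exponentially many and $\|h\|_\infty$ is exponentially large. We know of no earlier estimate of this kind.

The method moves the approximations along a grid, one step at a time. The way of organizing and counting these steps comes from the lifting algorithms of JURDZIŃSKI [11] and BRIM et al. [4] for deterministic games. Monotone iteration on a grid was applied to stochastic games in [7], and guessing a bound and then verifying it is the principle of [9]. Bounds obtained by a convex transformation of the values occur in ASADI and CHATTERJEE [2, lemma 6.10] and, on a grid, in [21, section 4]. The function in our theorem 2(b) is of this type, and its form is that of Doob's upcrossing inequality.

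We first show that $g$ can be rounded to a grid without destroying the inequalities that characterize it. We then describe the method and prove the main theorem. The last section treats the second method.

## DEFINITIONS AND PRELIMINARIES

Call $j$ a *successor* of the pair $(i,a)$ if $p_{ij}(a)>0$, and let $M$ be the number of such triples $(i,a,j)$. Arithmetic operations, comparisons and roundings of real numbers have unit cost, so one application of (1) costs $O(M)$. Put $D=\max r-\min r$; we may suppose $D>0$.

Write $P_ax(i)=\sum_jp_{ij}(a)x(j)$. Inequalities, maxima and minima of functions are taken state by state. The *span* of a function on a set is its maximum minus its minimum there. By $\lceil x\rceil_\eta$ and $\lfloor x\rfloor_\eta$ we mean $x$ rounded up and down to a multiple of $\eta$.

The multichain optimality equations have a solution [18, chapter 9]. That is, there are a function $h$ and an optimal stationary policy $f^*$ such that

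$$P_ag(i)\le g(i)\quad\text{for all }(i,a), \tag{3}$$

$$r(i,a)+P_ah(i)\le g(i)+h(i)\quad\text{whenever }P_ag(i)=g(i), \tag{4}$$

with equality in both for $a=f^*(i)$. We fix any such $h$ and $f^*$; for example, $h$ may be the bias of a Blackwell optimal policy. They are used only in the analysis.

For a stationary policy $f$, let $r(f)$ be its reward vector, $P(f)$ its transition matrix, and $P^*(f)$ the Cesàro limit of the powers of $P(f)$. Put $g(f)=g(\cdot,f)=P^*(f)r(f)$. We use three elementary facts.

(F1) If $P(f)y\ge y$ on a recurrent class of $f$, then $y$ is constant on that class.

(F2) If $r(f)+P(f)w\ge w+c$ on a recurrent class, for a constant $c$, then $g(f)\ge c$ on that class.

(F3) If $P(f)y\ge y$ everywhere and $g(f)\ge y$ at the recurrent states, then $g(f)\ge y$ everywhere. The same holds with all inequalities reversed.

For (F1), consider the states of the class where $y$ is largest. For (F2), average with respect to the stationary distribution. For (F3), note that $g(f)=P^*(f)g(f)\ge P^*(f)y\ge y$.

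An *end component* is a nonempty set of states, each with a nonempty set of allowed actions, that is closed and strongly connected under the allowed actions. The maximal end components are disjoint, and we call them simply *components*. They depend only on which $p_{ij}(a)$ are positive, and a randomized algorithm finds them in expected time $O(M\,\mathrm{polylog}\,M)$ [5, theorem 11].

A pair $(i,a)$ is *inner* if $i$ and all successors of $(i,a)$ lie in one component. Otherwise it is *outer*. The *blocks* are the components and the remaining single states. The following properties will be needed.

- Every recurrent class of a stationary policy is an end component. Hence it lies in a component and uses only inner pairs.
- If $P_ay(i)\le y(i)$ for all pairs, then $y$ is constant on each block. Indeed, the set of states of a component where $y$ is least is closed under inner pairs. In particular this applies to $g$. We write $y(B)$ for the value on the block $B$.
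- Given a nonempty subset of a component, a backward search finds in linear time inner actions for the other states of the component, under which the subset is reached with probability one. We call this *steering* to the subset.

Let $H$ be the largest span of $h$ on a component. By (4), $h(i)\ge P_ah(i)-D$ for inner pairs. Thus $H\le Dt$ if, in each component, every state can reach every other by inner actions in expected time at most $t$. This bound does not involve the outer pairs.

We say that $f$ *secures* $l$ if $P(f)l\ge l$ and $g(f)\ge l$. The first theorem allows two policies to be combined.

THEOREM 1. *Let $f$ secure $l$, let $y$ be any function, and put $Y=\{i: y(i)>l(i)\}$. Suppose that $f'$ agrees with $f$ outside $Y$, that $P(f')y\ge y$ on $Y$, and that $g(f')\ge y$ on every recurrent class of $f'$ contained in $Y$. Then $f'$ secures $l'=\max(l,y)$.*

*Proof.* Outside $Y$ we have $P(f')l'\ge P(f)l\ge l=l'$. On $Y$ we have $P(f')l'\ge P(f')y\ge y=l'$. Let $C$ be a recurrent class of $f'$. By (F1), $l'$ equals a constant $c$ on $C$. By (F3), it suffices to show that $g(f')\ge c$ on $C$.

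If $C\subseteq Y$, this is assumed. Otherwise take $i\in C\setminus Y$. Then $P(f)l(i)\ge l(i)=c$, while $l\le c$ on $C$. Hence every successor $j$ of $(i,f(i))$ has $l(j)=c=l'(j)$, and so lies outside $Y$. It follows that $C$ is disjoint from $Y$ and is a recurrent class of $f$. On it $g(f')=g(f)\ge l=c$. ∎

## ROUNDING THE MAXIMAL AVERAGE RETURN

Rounding $g$ may destroy (3). We shall first add a small multiple of a function that compensates for the rounding errors.

Given a function $\psi$, let $q(i,a)$ be the sum of $p_{ij}(a)$ over the states $j$ with $(g(j),\psi(j))\ne(g(i),\psi(i))$. We call $\psi$ a *counter* if $\psi\ge0$ and, for all pairs,

$$P_a\psi(i)+q(i,a)\le\psi(i). \tag{5}$$

A counter is constant on blocks. Let $\Lambda$ be the infimum of $\max_i\psi(i)$ over all counters.

THEOREM 2.

(a) *$\Lambda\le\tau$, where $\tau$ is the largest expected number of uses of outer pairs, over all stationary policies and initial states. In particular, $\Lambda$ is at most the largest expected time that a stationary policy spends in its transient states.*

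(b) *If $\gamma_1<\cdots<\gamma_K$ are the distinct values of $g$, then*

$$\Lambda\le\sum_{s=1}^{K-1}\Big(1+2\,\frac{\gamma_s-\gamma_1}{\gamma_{s+1}-\gamma_s}\Big). \tag{6}$$

*Proof.*

(a) Give reward 1 to outer pairs and 0 to inner pairs. A stationary policy uses outer pairs only in transient states, so its expected total reward is finite. Let $\psi(i)$ be the maximum of this total over the stationary policies.

The optimal discounted return is a maximum over the same finitely many policies, so it tends to $\psi$ as the discount factor tends to 1. Passing to the limit in the discounted optimality equation gives $P_a\psi(i)\le\psi(i)$ for inner pairs and $P_a\psi(i)+1\le\psi(i)$ for outer pairs. Hence $\psi$ is constant on blocks, and $q=0$ for inner pairs. Since $q\le1$ for outer pairs, $\psi$ is a counter.

(b) Put $d_s=\gamma_{s+1}-\gamma_s$, and define

$$\psi_s(j)=\begin{cases}2(g(j)-\gamma_1)/d_s&\text{if }g(j)\le\gamma_s,\\ 1+2(\gamma_s-\gamma_1)/d_s&\text{if }g(j)\ge\gamma_{s+1}.\end{cases}$$

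Fix $(i,a)$. Let $q_s$ be the probability that $g(i)$ and the next value of $g$ lie on opposite sides of the interval $(\gamma_s,\gamma_{s+1})$. We claim that

$$P_a\psi_s(i)+q_s\le\psi_s(i).$$

If $g(i)\ge\gamma_{s+1}$, then $\psi_s$ is maximal at $i$ and is smaller by at least 1 on the other side, which gives the claim. If $g(i)\le\gamma_s$, we use the inequality

$$\psi_s(j)+\mathbf 1\{g(j)\ge\gamma_{s+1}\}\le 2(g(j)-\gamma_1)/d_s,$$

which holds for all $j$. Averaging it and using $P_ag(i)\le g(i)$ gives the claim again.

Now $\psi=\sum_s\psi_s$ is a function of $g$, so $q(i,a)\le\sum_sq_s$. Thus $\psi$ is a counter, and its maximum is the right side of (6). ∎

THEOREM 3. *Let $\eta>0$, let $c$ be a constant, and let $\psi$ satisfy (5) at the pair $(i,a)$.*

(a) *If $P_ag(i)\le g(i)$, then $y=\lceil g+c+\eta\psi\rceil_\eta$ satisfies $P_ay(i)\le y(i)$.*

(b) *If $P_ag(i)\ge g(i)$, then $y=\lfloor g-c-\eta\psi\rfloor_\eta$ satisfies $P_ay(i)\ge y(i)$.*

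*Both conclusions are strict when $q(i,a)>0$.*

*Proof.*

(a) The rounding error $e=y-(g+c+\eta\psi)$ takes values in $[0,\eta)$, and $e(j)$ depends only on $(g(j),\psi(j))$. Hence $P_ae(i)-e(i)\le\eta q(i,a)$, strictly if $q(i,a)>0$. By (5),

$$P_ay(i)-y(i)\le-\eta q(i,a)+P_ae(i)-e(i),$$

and the assertion follows.

(b) Apply the same argument to $-g$. ∎

*Remark.* For equally spaced values, the right side of (6) is $(K-1)^2$, and this order cannot be lowered. Summing (5) shows that $\Lambda$ is at least the expected number of changes of $g$ along the process. Take the symmetric random walk on $1,\ldots,K$, absorbed at both ends, with rewards 1 and $K$ there. Then $g(i)=i$, and from a middle state the expected number of changes is $\lfloor(K-1)^2/4\rfloor$.

## SUCCESSIVE APPROXIMATIONS ON A GRID

For a component $E$, let $\rho(E)$ be the largest average return of a recurrent class contained in $E$, over all stationary policies.

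An *upper certificate* is a function $u$ with $P_au(i)\le u(i)$ for all pairs and $u(E)\ge\rho(E)$ for all components. By (F3), $g(f)\le u$ for every stationary $f$, so $g\le u$.

A *lower certificate* is a function $l$, constant on blocks, together with a *witness* for each block $B$. A witness is of one of two kinds:

1. $B$ is a component, and the witness is a choice of inner actions on $B$ under which every recurrent class in $B$ has average return at least $l(B)$.
2. The witness is an outer pair $(i,a)$ with $i\in B$ and $P_al(i)\ge l(B)$.

A lower certificate yields a stationary policy $f$ in $O(M)$ operations. In the first case use the given actions. In the second use $a$ at $i$, and steer the rest of $B$ to $i$. Then $P(f)l\ge l$. A block of the second kind contains no recurrent class of $f$, since such a class would contain $i$ and use an outer pair. By (F3), $f$ secures $l$.

The constants $l=\min r$ and $u=\max r$ are certificates. As witnesses take arbitrary inner actions on the components and arbitrary actions elsewhere.

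We now define a *pass*. It has parameters $\delta>0$ and an integer $k\ge1$, and it starts from certificates with $u-l\le10\delta$. Put $\eta=\delta/k$. Within steps 2, 3 and 4, the changes may be made in any order.

*Step 1.* On each component $E$, apply (1) $k$ times, starting from zero and using inner pairs only. Call the result $W_k$, and put $\mu(E)=\max_{i\in E}W_k(i)/k$. On the other blocks put $\mu=l$.

*Step 2.* For each component $E$ and each $c\in\{l(E)+\delta,\ldots,l(E)+9\delta\}$, make the following test. Start with $w=0$ on $E$. While some $i\in E$ has $w(i)>-\infty$ and no inner action with

$$r(i,a)+P_aw(i)\ge w(i)+c, \tag{7}$$

lower $w(i)$ by $\delta$. A value below $-k\delta$ is replaced by $-\infty$, and $P_aw(i)=-\infty$ if a successor has that value. The test *succeeds* if $w$ remains finite somewhere. Let $z(E)$ be the largest successful $c$, or $l(E)$ if there is none. On the other blocks put $z=l$.

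*Step 3.* Start with $y=\lceil\max(l,\mu)\rceil_\eta$. While some block $B$ has $y(B)<u(B)$ and an outer pair $(i,a)$, $i\in B$, with $P_ay(i)>y(B)$, raise $y(B)$ by $\eta$. Put $u'=\min(u,y)$.

*Step 4.* Start with $x=\lfloor u\rfloor_\eta$. While some block $B$ has $x(B)>z(B)$ and no outer pair $(i,a)$, $i\in B$, with $P_ax(i)\ge x(B)$, lower $x(B)$ by $\eta$. Put $l'=\max(z,x)$.

In steps 3 and 4 a violated inequality causes a full step $\eta$, however small the violation. This is why small transition probabilities do not by themselves delay the method.

THEOREM 4.

(a) *A pass can be carried out in $O(kM)$ operations.*

(b) *For all $\delta$ and $k$, the functions $l'$ and $u'$ are certificates, with $l'\ge l$ and $u'\le u$.*

(c) *If $k\delta\ge H$ and $k>\Lambda+1$, then $l'\ge g-3\delta$ and $u'\le g+2\delta$.*

*Proof.*

(a) Step 1 costs $O(kM)$. In a test of step 2 each state changes at most $k+1$ times. In each of steps 3 and 4 a block changes at most $10k$ times, because $u-l\le10k\eta$.

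For each pair, store its current sum over successors and whether its inequality holds. For each state or block, store the number of its pairs whose inequality holds. Keep a list of the states or blocks that are due for a change. After a change at a state or block, only the transitions entering it and the pairs belonging to it need attention. One change at every state or block therefore costs $O(M)$ in total, which proves (a).

(b) The inequalities $l'\ge l$ and $u'\le u$ are immediate.

Let $C\subseteq E$ be a recurrent class of a stationary policy $f$. The iterates of step 1 satisfy $W_{t+1}\ge r(f)+P(f)W_t$ on $C$. Averaging with respect to the stationary distribution of $C$ and summing over $t$ shows that the average return of $C$ is at most $\mu(E)$. Hence $u'(E)\ge\min(u(E),\mu(E))\ge\rho(E)$.

Where $y\ge u$, we have $P_au'\le P_au\le u=u'$. Elsewhere $P_au'\le P_ay\le y=u'$. This follows from termination for outer pairs, and from the constancy of $y$ on blocks for inner pairs. So $u'$ is an upper certificate.

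Suppose that a test in step 2 succeeds. On the set where $w$ is finite, choose actions satisfying (7). This set is closed under the chosen actions. Steer the rest of $E$ to it. By (F2) we obtain a witness of the first kind for the value $c$.

Now consider any block $B$. If $x(B)>z(B)$, step 4 ended with an outer pair for which $P_al'(i)\ge P_ax(i)\ge l'(B)$. If $l'(B)=z(B)>l(B)$, step 2 supplies a witness. If $l'(B)=l(B)$, the old witness remains valid because $l'\ge l$. So $l'$ is a lower certificate.

(c) Choose a counter with $\psi\le k-1$.

We begin with the upper bound. Inner pairs have $P_ag(i)=g(i)$, so (4) applies to them. By induction, $W_t\le t\,g(E)+h-\min_Eh$ on $E$. Therefore $\mu(E)\le g(E)+H/k\le g(E)+\delta$. Put

$$y^*=\lceil g+\delta+\eta\psi\rceil_\eta .$$

Step 3 starts with $y\le y^*$. As long as this holds, a block with $y(B)=y^*(B)$ is not raised, since theorem 3(a) gives $P_ay(i)\le P_ay^*(i)\le y^*(B)$. Both functions take values in the multiples of $\eta$, so $y\le y^*$ throughout. Hence $u'\le y^*\le g+\delta+k\eta=g+2\delta$.

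For the lower bound we first show that

$$z(E)\ge g(E)-2\delta\quad\text{if $E$ contains a recurrent class $C$ of $f^*$.} \tag{8}$$

On $C$ put $w^*=\lfloor h-\max_Ch\rfloor_\delta$. Its values lie in $[-k\delta,0]$. Let $c\le g(E)-\delta$. For $i\in C$ and $a=f^*(i)$, equality in (4) gives

$$r(i,a)+P_aw^*(i)\ge g(E)+h(i)-\max_Ch-\delta\ge w^*(i)+c .$$

So, as long as $w\ge w^*$ on $C$, a state of $C$ with $w(i)=w^*(i)$ is not lowered. Hence $w\ge w^*$ on $C$ throughout the test for $c$, and the test succeeds. Since $g(E)\le l(E)+10\delta$, either $l(E)\ge g(E)-2\delta$ or one of the tested numbers lies in $[g(E)-2\delta,\,g(E)-\delta]$. This proves (8).

Now put

$$x^*=\lfloor g-2\delta-\eta\psi\rfloor_\eta .$$

Step 4 starts with $x\ge x^*$. Suppose that this still holds and that $x(B)=x^*(B)$. If $B$ contains a recurrent class of $f^*$, then $x(B)\le z(B)$ by (8). Otherwise $B$ is not closed under $f^*$, so $f^*$ uses an outer pair $(i,a)$ with $i\in B$. For this pair $P_ag(i)=g(i)$, and theorem 3(b) gives $P_ax(i)\ge P_ax^*(i)\ge x(B)$. In neither case is $B$ lowered. Hence $l'\ge x^*\ge g-2\delta-k\eta=g-3\delta$. ∎

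## CONVERGENT BOUNDS FOR THE UNDISCOUNTED MODEL

Start from the constant certificates, with $\delta=D/10$ and $k=1$, and make passes one after another. After each pass, halve $\delta$ if the new certificates differ by at most $5\delta$ in every state. Otherwise double $k$. The requirement $u-l\le10\delta$ is then always met.

We run this computation alongside (1). *Iteration $n$* computes $V_{n+1}$ and performs the next $M$ operations of the sequence of passes. Let $l$ and $u$ be the latest completed certificates, and let $f$ be the policy that belongs to $l$. The iteration reports

$$l_n(i)=\max\{l(i),u_n^*\},\qquad u_n(i)=\min\{u(i),u_n^{**}\}.$$

It also reports a policy $f_n$, which agrees with $f$ where $l(i)\ge u_n^*$ and attains the maximum in (1) elsewhere.

THEOREM 5. *Consider any finite model and any $V_0$. Once the components have been found, each iteration takes $O(M)$ operations, and the following statements hold.*

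(a) *For all $n$ and $i$,*

$$u_n^*\le l_n(i)\le g(i,f_n)\le g(i)\le u_n(i)\le u_n^{**}.$$

(b) *For each $i$, $l_n(i)$ is nondecreasing and $u_n(i)$ is nonincreasing in $n$.*

(c) *There is an absolute constant $c_0$ such that, for $0<\varepsilon\le D$, we have $u_n(i)-l_n(i)\le\varepsilon$ for all $i$ whenever*

$$n\ge c_0\Big\{\frac H\varepsilon+(\Lambda+1)\log_2\frac{2D}\varepsilon\Big\}.$$

*In particular, both bounds converge to $g(i)$, and $f_n$ is average-return optimal for all large $n$.*

*Proof.* The cost of an iteration is clear from its definition.

(a) We have $g\le u$, and $f$ secures $l$. Apply theorem 1 with the constant function $y=u_n^*$ and with $f'=f_n$. A recurrent class of $f_n$ contained in $Y$ is a recurrent class of a policy attaining the maxima in (1). By (2), its average return is at least $u_n^*$. Hence $f_n$ secures $l_n$. The other inequalities follow from (2) and the definitions.

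(b) This follows from theorem 4(b) and the monotonicity of $u_n^*$ and $u_n^{**}$.

(c) Let $\delta_s=2^{-s}D/10$ and $S=\lceil\log_2(D/\varepsilon)\rceil$. When $\delta$ reaches $\delta_S$, we have $u-l\le\varepsilon$.

Put $k_s=H/\delta_s+\Lambda+2$, which is nondecreasing in $s$. By theorem 4(c), a pass with $\delta=\delta_s$ and $k\ge k_s$ is followed by a halving of $\delta$. So every pass with $\delta=\delta_s$ has $k\le2k_s$. The values of $k$ in these passes are distinct powers of two, and their sum is at most $4k_s$. Since $\delta_s>\varepsilon/10$ for $s<S$,

$$\sum_{s<S}4k_s\le 80H/\varepsilon+4S(\Lambda+2).$$

By theorem 4(a), a pass occupies $O(k)$ iterations. This proves the estimate, and convergence follows from it and (a). The last assertion holds because there are only finitely many stationary policies. ∎

If only a good policy is wanted, information about a single optimal policy suffices.

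COROLLARY. *Suppose that numbers $H_0$ and $t_0$ are given such that $h$ has span at most $H_0$ on each recurrent class of $f^*$, and $f^*$ reaches its recurrent states from every state in expected time at most $t_0$. Let $0<\varepsilon\le D$. Once the components have been found, a stationary policy $f$ with $g(f)\ge g-\varepsilon$ can be computed in*

$$O\big(M\{H_0/\varepsilon+(t_0+1)\log(2D/\varepsilon)\}\big)$$

*operations.*

*Proof.* Let $l$ be a lower certificate with $g\le l+10\delta$. Perform only steps 2 and 4, with $l+10\delta$ in place of $u$ and with $k=\lceil H_0/\delta+t_0+1\rceil$. As before, the cost is $O(kM)$, the result $l'$ is a lower certificate, and (8) holds.

Let $t(i)$ be the expected time for $f^*$ to reach its recurrent states from $i$, and put $\psi(B)=\min_{i\in B}t(i)$. Suppose that $B$ contains no recurrent class of $f^*$. Let $i$ attain the minimum in $B$, and put $a=f^*(i)$. Then

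$$\psi(i)=1+P_at(i)\ge1+P_a\psi(i).$$

So $(i,a)$ is outer and satisfies (5). One such pair in each such block is all that the last paragraph of the proof of theorem 4 uses. Hence $l'\ge g-3\delta$, and $\delta$ may be halved. Start with $l=\min r$ and $\delta=D/10$, stop when $10\delta\le\varepsilon$, and sum the costs as above. ∎

*Remark 1.* The following example separates theorem 5 from interval iteration and from estimates in terms of $\|h\|_\infty$. There are three absorbing states, with rewards 0, 1 and 3, and states $1,\ldots,m$ with reward zero, where $m\ge3$. In a state $s<m$, the action "climb" leads to $s+1$ or to 1 with equal probabilities. From $m$ the system enters the absorbing state with reward 3 with probability $2/3$, and the one with reward 0 otherwise. State 1 has a second action, which leads to the absorbing state with reward 1.

Here $g=2$ on $1,\ldots,m$. The components are the absorbing states, so $H=0$, and (6) gives $\Lambda\le9$. Thus $O(\log(6/\varepsilon))$ iterations suffice, uniformly in $m$.

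In contrast, $V_0=0$ gives $u_n^*=0$ and $u_n^{**}=3$ for all $n$. The probability of climbing from 1 to $m$ within $n$ steps is at most $n2^{1-m}$. So interval iteration, started from the upper bound 3 on $1,\ldots,m$, still has an upper bound of at least $9/4$ at state 1 for $n\le2^{m-3}$. Finally, climbing takes expected time at least $2^{m-1}$, so equality in (4) forces every admissible $h$ to have span at least $2^m$ on the whole state space.

*Remark 2.* Theorem 5 is not a polynomial bound for all models. The number $H$ can be large, and so can $\Lambda$ when long transient times occur together with nearly equal values of $g$. Also, $\Lambda$ is not bounded in terms of $T_{\rm drop}$, which vanishes when each state has one action. For the sole purpose of finding a policy, without bounds on its return, the estimate of [20] can therefore be the smaller one.

## BOUNDS WITHOUT A DECOMPOSITION

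Suppose now that each state belongs either to a maximizer or to a minimizer, who chooses the action there. The decision model is the case in which the minimizer has no states.

The game has a value $g$ [15]. By KOHLBERG's theorem [12], there is a function $h$ such that the operator in (1), with a minimum in the minimizer's states, maps $h+tg$ to $h+(t+1)g$ for all large $t$. Write $\succeq$ for the lexicographic order. It follows that

$$\big(P_ag(i),\ r(i,a)+P_ah(i)\big)\succeq\big(g(i),\ g(i)+h(i)\big) \tag{9}$$

for some action in each state of the maximizer, and for all actions in each state of the minimizer. The reverse relation holds with the players exchanged.

Let $\gamma_1<\cdots<\gamma_K$ be the distinct values of $g$. Let $H'$ be the largest span of $h$ on one of the sets $\{i: g(i)=\gamma_s\}$, and put

$$G=1+\sum_{s=1}^{K-1}\frac{\gamma_K-\gamma_1}{\gamma_{s+1}-\gamma_s}.$$

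THEOREM 6. *Suppose that a number $H_1\ge H'$ and an integer $L\ge2G$ are given, and let $0<\varepsilon\le D$. In*

$$O\big(ML\{H_1/\varepsilon+\log(2D/\varepsilon)\}\big)$$

*operations, and without any decomposition, one can compute monotonic sequences of bounds $l\le g\le u$ that end with $u-l\le\varepsilon$. Each $l$ is guaranteed by a computed stationary strategy of the maximizer, and each $u$ by one of the minimizer.*

*Proof.* Say that a stationary strategy $\sigma$ of the maximizer secures $l$ if every stationary policy that extends $\sigma$ to all states secures $l$. The minimizer has a stationary best reply to $\sigma$, so $\sigma$ then guarantees $l$. Every $\sigma$ secures $\min r$. Upper bounds are treated in the same way, after exchanging the players and changing the sign of $r$.

Suppose that $\sigma$ secures $l$ and that $g\le u\le l+8\delta$. Put $k=\lceil H_1/\delta\rceil$ and $\eta=\delta/L$. Start with $y=\lfloor u\rfloor_\eta$ and $w=0$. Call the action $a$ *good* at $i$ if

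$$\big(P_ay(i),\ r(i,a)+P_aw(i)\big)\succeq\big(y(i),\ y(i)+w(i)\big).$$

Call $i$ *settled* in any of three cases: $y(i)\le l(i)$; or $i$ belongs to the maximizer and has a good action; or $i$ belongs to the minimizer and has only good actions.

While some $i$ is not settled, change it as follows. If $w(i)>-k\delta$, lower $w(i)$ by $\delta$. Otherwise lower $y(i)$ by $\eta$ and reset $w(i)$ to 0. Each state changes at most $8L(k+1)$ times, so the bookkeeping of theorem 4(a) gives a cost of $O(ML(k+1))$.

At the end, put $Y=\{i: y(i)>l(i)\}$. Let $\sigma'$ use a good action on $Y$ and agree with $\sigma$ elsewhere. Extend $\sigma$ and $\sigma'$ to policies $f$ and $f'$ by the same arbitrary stationary strategy of the minimizer. Then $P(f')y\ge y$ on $Y$. On a recurrent class of $f'$ contained in $Y$, the function $y$ is constant by (F1). There $r(f')+P(f')w\ge w+y$, because the actions are good, and so $g(f')\ge y$ by (F2). By theorem 1, $\sigma'$ secures $\max(l,y)$.

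We next show that $y\ge g-2\delta$. Apply the construction in theorem 2(b) to $-g$. It gives a function $\psi$ that satisfies (5) at every pair with $P_ag(i)\ge g(i)$, and $0\le\psi\le2G-2\le L-1$. Put

$$y^*=\lfloor g-\delta-\eta\psi\rfloor_\eta,\qquad w^*(i)=\Big\lfloor h(i)-\max_{j:\,g(j)=g(i)}h(j)\Big\rfloor_\delta\in[-k\delta,0].$$

We claim that $(y(i),w(i))\succeq(y^*(i),w^*(i))$ for all $i$ throughout. This holds at the start. Each change replaces $(y(i),w(i))$ by its immediate lexicographic predecessor in $\eta\mathbb Z\times\{-k\delta,\ldots,-\delta,0\}$. It therefore suffices to show that a state $i$ at which equality holds is settled.

Let $(i,a)$ satisfy (9). By theorem 3(b),

$$P_ay(i)\ge P_ay^*(i)\ge y^*(i)=y(i).$$

If either inequality is strict, $a$ is good. Suppose that both are equalities. The first shows that $y=y^*$ at all successors, and hence $w\ge w^*$ there. The second shows that $q(i,a)=0$, so $g(j)=g(i)$ at all successors $j$. By (9),

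$$r(i,a)+P_aw(i)\ge r(i,a)+P_aw^*(i)\ge g(i)+w^*(i)-\delta\ge y(i)+w(i).$$

Again $a$ is good. Thus every action satisfying (9) is good at $i$, so $i$ is settled. This proves the claim, and $y\ge y^*\ge g-\delta-L\eta=g-2\delta$.

The corresponding computation for the minimizer gives a new upper bound that is at most $\min(u,\,g+2\delta)$. The new bounds differ by at most $4\delta$, so $\delta$ may be halved. Start from the constant bounds with $\delta=D/8$, and stop when $8\delta\le\varepsilon$. Summing the costs $O(ML(H_1/\delta+2))$ completes the proof. ∎

*Remark.* The assumptions on $H_1$ and $L$ were used only for the accuracy and the cost; the bounds are valid for any choice. Theorem 6 is linear in $M$ for fixed parameters. It is not an improvement of the worst-case running times for stochastic games announced in [17, 21].
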